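# EXACT ALMOST SURE RATES OF CONVERGENCE FOR THE OCCUPATION FREQUENCIES OF SIMULATED ANNEALING

Claude

*Autonomous unpublished manuscript*

## Abstract

Mitra, Romeo and Sangiovanni-Vincentelli proved that under slow logarithmic cooling the distribution of Simulated Annealing converges to an optimum vector, and they bounded the rate. Here the rate is determined along a single run. The state space is finite, the chain need not be reversible, and the schedule is any deterministic nonincreasing sequence of temperatures tending to zero. Let $a_n/n$ decrease to zero, with $a_n/n^\eta$ nondecreasing for some $\eta>0$. Under Hajek's condition, explicit tests on the schedule decide whether the occupation frequencies approach the optimum vector at the almost sure rate $O(a_n/n)$. When they do, the tests also give exact upper limits, constants included, for the time spent in each non-optimal configuration and for the fluctuations among the optimal ones. A finite-time bound valid for all such schedules is also proved.

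## 1. Introduction

Simulated Annealing searches a finite set $S$ of configurations for a minimum of a cost function $c$. At time $m$ it proposes a neighbor $j$ of the current configuration $i$ and accepts it with probability $\min(1,e^{-[c(j)-c(i)]/T_m})$. Mitra, Romeo and Sangiovanni-Vincentelli [1] studied the schedule

$$T_m=\frac{\gamma}{\log(m+m_0+1)},\qquad m_0\ge1, \tag{1.1}$$

with symmetric proposal weights and $\gamma\ge rL$. Here $r$ is a radius of the graph and $L$ is the largest cost difference between neighbors. They proved that the distribution at time $n$ tends to a vector $\mathbf e^*$ carried by the set $S^*$ of optimal configurations, with error at most a negative power of $n$.

That theorem describes many independent runs, each observed once. This paper concerns what one run does. Let $N_i(n)$ be the number of visits to $i$ before time $n$, and put

$$D_n=\sum_{i\in S}|N_i(n)-ne_i^*|.$$

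Thus $D_n/n$ is the distance of the observed frequencies from the optimum vector. We determine its almost sure size for every nonincreasing schedule tending to zero. Plateaus and jumps of any size are allowed, and symmetry is not assumed.

Write $\beta_m=1/T_m$, and let $a_n$ be as in the abstract. A configuration $i\notin S^*$ of positive depth is reached from $S^*$ at a rate $p_m$, and is then visited about $u_m$ times. Both quantities are explicit exponentials in $\beta_m$. Define

$$I_m(a)=\sup_{0\le\lambda<1/u_m}\Big\{\lambda a-\sum_{l<m}\frac{\lambda p_lu_l}{1-\lambda u_l}\Big\},\qquad
\varepsilon_i=\inf\Big\{\varepsilon>0:\sum_mp_me^{-I_m(\varepsilon a_m)}<\infty\Big\}. \tag{1.2}$$

If there are several optimal configurations, let $\Gamma$ be the largest barrier between them, put $W_n=\sum_{m<n}e^{\Gamma\beta_m}$, and define

$$\varepsilon_0=\inf\Big\{\varepsilon>0:\sum_n\frac1n\exp\Big(-\frac{\varepsilon^2a_n^2}{2W_n}\Big)<\infty\Big\}. \tag{1.3}$$

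Simpler constants account for configurations of depth zero and for a bias that occurs only without symmetry.

The main result is Theorem 6.1. On the event that the run keeps returning to $S^*$, which has probability one exactly under Hajek's condition, $D_n=O(a_n)$ almost surely if all these constants are finite. If one is infinite, $D_n=O(a_n)$ almost surely fails. In the finite case $\limsup N_i(n)/a_n$ *equals* $\varepsilon_i$, and the fluctuations inside $S^*$ have upper limit $\varepsilon_0$ times an explicit standard deviation. Proposition 6.4 evaluates the constants for (1.1), and Theorem 5.1 bounds $D_n$ at finite time.

For the distribution at a fixed time, the results of [1] have long been sharpened. Hajek [2] found the exact condition for concentration on $S^*$, and Catoni [3] and Trouvé [4] found the best convergence exponent. For a single run, Gantert [5] gave sufficient conditions for laws of large numbers. The closest work is that of Miclo [6], continued in [7]. For logarithmic cooling above the critical constant, [6] identifies the recurrent configurations, proves strong laws for occupation times, and obtains a law of the iterated logarithm on reversible trees. Proposition 6.4 therefore overlaps with his results. Occupation measures of annealing and related chains are also studied in [8–12]. To our knowledge, earlier almost sure rates are either one-sided or confined to special schedules. The contribution here is a two-sided test, with exact constants, for all monotone schedules.

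Several tools are borrowed. These are the forest formulas of Freidlin and Wentzell (see [13]), bounded variation in the temperature [1, 14], the multiplicative martingale of Donsker and Varadhan, and the embedding of dependent rare events in a Poisson process [15]. Series tests for upper limits of independent sums are classical; see [16].

## 2. Preliminaries

This section fixes the model and the quantities to be estimated.

Let $Q$ be an irreducible stochastic matrix on the finite set $S$. An *arc* is a pair $i\ne j$ with $Q_{ij}>0$. Each arc carries a number $V_{ij}\ge0$, and at least one of these numbers is positive. Put

$$P_{ij}(\beta)=Q_{ij}e^{-\beta V_{ij}}\quad(j\neq i),\qquad P_{ii}(\beta)=1-\sum_{j\ne i}P_{ij}(\beta). \tag{2.1}$$

The model of [1], with a nonconstant cost, will be called the *symmetric case*. There $Q_{ij}=g(i,j)/g(i)$ with $g(i,j)=g(j,i)$, and $V_{ij}=(c(j)-c(i))^+$.

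The schedule is deterministic, and the only assumption on it is

$$0<\beta_0\le\beta_1\le\cdots,\qquad\beta_m\to\infty. \tag{2.2}$$

The chain $X_m$ has an arbitrary initial law and moves at time $m$ according to $P_m=P(\beta_m)$. Other functions of $\beta$ are abbreviated in the same way.

Let $\pi(\beta)$ be the stationary law of $P(\beta)$. Its limit $\mathbf e^*$ as $\beta\to\infty$ exists by Section 3.1, and $S^*$ denotes the support of $\mathbf e^*$. Define

$$N_i(m,n)=\#\{m\le l<n:X_l=i\},\qquad D(m,n)=\sum_i|N_i(m,n)-(n-m)e_i^*|. \tag{2.3}$$

Thus $N_i(n)=N_i(0,n)$ and $D_n=D(0,n)$. Let $R$ be the event that $S^*$ is visited infinitely often.

Rates are measured by positive sequences such that

$$a_n/n\ \text{ decreases to }0,\qquad a_n/n^\eta\ \text{ is nondecreasing for some }\eta>0. \tag{2.4}$$

Finitely many initial terms are irrelevant and may be adjusted in examples.

The letter $K$ denotes a positive constant that may change from line to line. It depends only on $Q$, $V$ and any test function in use, and never on the schedule. Further dependence is shown by a subscript.

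## 3. Quasi-Stationary Quantities and Their Properties

The constants in our results come from the chain at a fixed temperature. We collect them here and describe how they vary with $\beta$.

### 3.1 Dependence on the Temperature

Call a function on $[0,\infty)$ *regular* if it is a quotient of two nonempty finite sums of terms $Ce^{-v\beta}$ with $C>0$. Sums, products and quotients of regular functions are regular. Factoring out the leading terms gives the following facts.

- A regular function $\Phi$ has an *exponent* $\chi$ such that $e^{-\chi\beta}\Phi(\beta)$ has a positive limit and finite total variation.
- The function $\log\Phi$ is Lipschitz.
- A difference of regular functions is either identically zero or asymptotic to $Ce^{\chi\beta}$ with $C\neq0$.

For a nonempty set $A$ and $i\notin A$, let $G_\beta(x)=G^{A,i}_\beta(x)$ be the expected number of visits to $i$ before hitting $A$, for the chain $P(\beta)$ started at $x$. Put $U(\beta)=G_\beta(i)\ge1$ and $q_\beta=\mathbf 1_A\cdot P(\beta)G_\beta$. The Markov property and stationarity give

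$$0\le G,\,q\le U,\qquad G-PG=\mathbf 1_i-q,\qquad\sum_{x\in A}\pi_xq(x)=\pi_i. \tag{3.1}$$

**Proposition 3.1.** Each $\pi_i$ is regular. Each $G(x)$ and each $q(x)$ is regular or identically zero.

*Proof.* Give a directed forest the product of the transition probabilities along its arcs as weight. The forest formulas [13, Section 3] state that $\pi_i$ is proportional to the total weight of the spanning trees directed to $i$. They also state that $G(x)$ is the weight of the spanning forests with roots $A\cup\{i\}$ in which $x$ leads to $i$, divided by the weight of those with roots $A$. Only off-diagonal entries of (2.1) occur in these expressions and in $q(x)=\sum_{y\notin A}P_{xy}G(y)$, $x\in A$. □

In particular, if $U$ has exponent $d$, then $G_\beta$ has total variation at most $Ke^{db}$ on $[0,b]$.

### 3.2 Heights and Depths

For $i\notin S^*$ take $A=S^*$, and define $h(i)>0$, $d(i)\ge0$ and positive numbers $\bar\pi_i,\bar u_i$ by

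$$\pi_i(\beta)\sim\bar\pi_ie^{-h(i)\beta},\qquad U(\beta)\sim\bar u_ie^{d(i)\beta}.$$

By (3.1), $q_\beta\le Ke^{-h(i)\beta}$. Put $H(i)=h(i)+d(i)$. The sequences in (1.2) are

$$u_m=\bar u_ie^{d(i)\beta_m},\qquad p_m=(\bar\pi_i/\bar u_i)\,e^{-H(i)\beta_m}. \tag{3.2}$$

Let $\delta=\min h(i)$ and $d^*=\max d(i)$. If $S^*=S$, set $\delta=\infty$ and $d^*=0$.

Let $\Gamma$ be the largest exponent of $U$ for $A=\{o\}$, where $o$ and $i$ range over distinct elements of $S^*$. Set $\Gamma=0$ if $|S^*|=1$.

Let $\pi^*_\beta$ be $\pi(\beta)$ conditioned on $S^*$. Either $\|\pi_\beta^*-\mathbf e^*\|_1\sim Ce^{-\kappa\beta}$ with $C,\kappa>0$, or this distance vanishes identically and we set $\kappa=\infty$.

In the symmetric case these exponents can be read from the cost. Normalize $\min c=0$. Since $\pi_i\propto g(i)e^{-\beta c(i)}$, the set $S^*$ consists of the global minima, $h=c$, and $\kappa=\infty$. Let $c(i,A)$ be the least possible value of the largest cost on a path from $i$ to $A$. With edge conductances $g(x,y)e^{-\beta\max(c(x),c(y))}$, the number $U$ is $g(i)e^{-\beta c(i)}$ divided by the effective conductance from $i$ to $A$. A best path bounds that conductance from below, and a cut bounds it from above, by multiples of $e^{-\beta c(i,A)}$. Hence

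$$H(i)=c(i,S^*),\qquad d(i)=c(i,S^*)-c(i),\qquad\Gamma=\max_{o,i\in S^*}c(i,\{o\}). \tag{3.3}$$

### 3.3 Variances on the Optimal Set

For a function $f$ on $S^*$, put

$$f_\beta=(f-\pi_\beta^*(f))\mathbf 1_{S^*},\qquad\zeta_\beta=\pi^*_\beta(f)-\mathbf e^*(f).$$

Fix $o\in S^*$ and let $\varphi_\beta=\sum_{i\in S^*\setminus\{o\}}f_\beta(i)G_\beta^{\{o\},i}$. Then $\varphi_\beta-P\varphi_\beta=f_\beta$. This holds off $o$ by (3.1), and at $o$ because both sides have $\pi$-mean zero.

Put $v_\beta=2f_\beta\varphi_\beta-f_\beta^2$. The functions $e^{-\Gamma\beta}\varphi_\beta$ and $e^{-\Gamma\beta}v_\beta$ are bounded and have finite total variation. Moreover, $\pi(v_\beta)=\pi(\varphi_\beta^2)-\pi((P\varphi_\beta)^2)\ge0$ is the usual asymptotic variance of $f_\beta$, and it does not depend on $o$. We may therefore define the quadratic form

$$\sigma^2(f)=\lim_{\beta\to\infty}e^{-\Gamma\beta}\pi(v_\beta)=\lim_{\beta\to\infty}e^{-\Gamma\beta}\mathbf e^*(v_\beta). \tag{3.4}$$

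**Proposition 3.2.** If $|S^*|\ge2$, there is an $f$ with $\sigma(f)>0$ and $\zeta_\beta\ge0$ for all large $\beta$.

*Proof.* We first find distinct $o,i\in S^*$ with $\lim e^{-\Gamma\beta}(U-1)>0$. This is immediate if $\Gamma>0$.

Suppose $\Gamma=0$. Since $\mathbf e^*$ is invariant for the limit matrix $P(\infty)$, every arc leaving $S^*$ has $V>0$. Whether or not $S^*=S$, some arc with $V>0$ therefore starts at a point $i\in S^*$. Then $P_{ii}(\infty)>0$, and $U\ge1/(1-P_{ii})$ for any $o\ne i$.

For this pair let $\rho=\pi_i/\pi_o=q(o)\le U$. The asymptotic variance of $\mathbf 1_i-\rho\mathbf 1_o$ is $\pi_i(2U-1-\rho)\ge\pi_i(U-1)$. Letting $\beta\to\infty$ shows that $f=\mathbf 1_i-(e_i^*/e_o^*)\mathbf 1_o$ has $\sigma(f)>0$. The sign of $\zeta_\beta$ is eventually constant, so $f$ or $-f$ has both properties. □

## 4. Time-Inhomogeneous Markov Chains

We now let the temperature move. The estimates of this section use total variation in $\beta$, so they are insensitive to the speed of cooling.

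### 4.1 Notation and Two Standard Results

Let $\mathcal F_m=\sigma(X_0,\dots,X_m)$, and write $\Pr_{m,x}$ for the chain started from $x$ at time $m$.

*Lévy's lemma* [17] states that, for a filtration $(\mathcal G_k)$ and events $E_k\in\mathcal G_{k+1}$, the events $\{E_k\text{ infinitely often}\}$ and $\{\sum\Pr(E_k\mid\mathcal G_k)=\infty\}$ agree almost surely.

We also use a special case of the *Gärtner–Ellis theorem* [18]. Suppose $\omega_k\to\infty$ and $\omega_k^{-1}\log Ee^{t\omega_k\Xi_k}\to\sigma^2t^2/2$ for all real $t$, with $\sigma>0$. Then $\omega_k^{-1}\log\Pr(\Xi_k>x)\to-x^2/(2\sigma^2)$ for every $x>0$.

### 4.2 Moving Test Functions

**Proposition 4.1.** Let $\psi_l:S\to[1/2,2]$, $m\le l<n$, satisfy $\sum_l\|\psi_{l+1}-\psi_l\|_\infty\le C$. Put

$$Z_t=\prod_{l=m}^{t-1}\frac{\psi_l(X_l)}{P_l\psi_l(X_l)}.$$

Under any $\Pr_{m,x}$, for every stopping time $\tau\in[m,n]$ and every $s$,

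$$K_C^{-1}\le EZ_\tau\le K_C,\qquad\Pr\big(\max_{t\le n}Z_t\ge e^s\big)\le K_Ce^{-s}.$$

*Proof.* The product $M_t=\prod_{l=m}^{t-1}\psi_l(X_{l+1})/P_l\psi_l(X_l)$ is a positive martingale of mean one. For $t>m$,

$$\frac{M_t}{Z_t}=\frac{\psi_{t-1}(X_t)}{\psi_m(X_m)}\prod_{l=m+1}^{t-1}\frac{\psi_{l-1}(X_l)}{\psi_l(X_l)},$$

which lies between $(4e^{2C})^{-1}$ and $4e^{2C}$. Apply optional stopping and the maximal inequality to $M$. □

**Proposition 4.2.** Suppose $U=G^{A,i}(i)$ has exponent $d>0$. If $\beta_m\ge K$, then

$$\Pr_{m,i}(X_l\notin A\text{ for }m\le l\le n)\ge K^{-1}\exp\Big(-K\sum_{l=m}^{n-1}e^{-d\beta_l}\Big).$$

*Proof.* Choose $\theta\in(0,1/2)$ different from all the limits of $G_\beta(x)/U(\beta)$, and put $\psi_\beta=(G_\beta/U-\theta)^+$. For large $\beta$ the support of $\psi_\beta$ is a fixed set disjoint from $A$. On this set $\log\psi_\beta$ has finite total variation. By (3.1) and Jensen's inequality, $P\psi\ge(1-2/U)\psi$.

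The numbers $w_l=E[\psi_l(X_l);X_m,\dots,X_l\notin A]$ therefore satisfy $w_{l+1}\ge e^{-t_l}(1-2/U(\beta_l))w_l$, where $t_l\ge0$ and $\sum t_l\le K$. Since $w_m\ge1/2$, $\psi\le1$ and $U\ge4$ for large $\beta$, the result follows. □

### 4.3 Returns to the Optimal Set

The next statement is a form of Hajek's criterion [2]. A proof is included because (2.1) need not be reversible.

**Proposition 4.3.** $\Pr(R)=1$ if and only if

$$\sum_me^{-d^*\beta_m}=\infty. \tag{4.1}$$

*Proof.* Apply Proposition 4.1 to $\psi_l=1+K^{-1}e^{-d^*\beta_l}\sum_{i\notin S^*}G_l^{S^*,i}$. Off $S^*$ we have $\psi_l-P_l\psi_l=K^{-1}e^{-d^*\beta_l}$. The probability of avoiding $S^*$ during $[m,n)$ is therefore at most $K\exp(-K^{-1}\sum_{l=m}^{n-1}e^{-d^*\beta_l})$. This proves sufficiency.

If the series converges, apply Proposition 4.2 to a configuration of depth $d^*$. By irreducibility it is visited with positive probability at arbitrarily late times. □

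Fix $\theta\in(0,1]$. The nonempty sets $\{m:j\theta\le\beta_m<(j+1)\theta\}$ are consecutive finite intervals $J=[s_J,t_J)$, which we call *levels*. A subscript $J$ on $\beta$, $p$ or $u$ means evaluation at time $s_J$. Note that $\sum_Je^{-\alpha\beta_J}<\infty$ for every $\alpha>0$.

The following fact is what allows arbitrary jumps in the schedule.

**Proposition 4.4.** Almost surely on $R$, $X_{t_J}\in S^*$ for all but finitely many levels $J$.

*Proof.* Start at a point of $S^*$ at a time $m\in J$. The initial law is at most $K\pi(\beta_m)$. Since $\pi(\beta_l)\le e^{K(\beta_{l+1}-\beta_l)}\pi(\beta_{l+1})$, induction shows that the law of $X_{l+1}$ is at most $Ke^{K(\beta_l-\beta_m)}\pi(\beta_l)$. Taking $l=t_J-1$ gives $\Pr(X_{t_J}\notin S^*)\le Ke^{-\delta\beta_J}$.

Apply this at the first visit to $S^*$ after time $n$, and then at the beginning of each later level until a failure occurs. The probability of any failure is at most $K\sum_{t_J>n}e^{-\delta\beta_J}$, which tends to zero. □

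## 5. Finite-Time Behavior of a Single Run

We split $D_n$ into three components and attach a test function to each random one. This gives an upper bound at every finite time, and a lower bound when there are several optima.

### 5.1 Components of the Error

For $f$ as in Section 3.3, put

$$F(m,n)=\sum_{l=m}^{n-1}f_l(X_l),\qquad W(m,n)=\sum_{l=m}^{n-1}e^{\Gamma\beta_l},$$

and write $F_n=F_n(f)=F(0,n)$. By definition,

$$F(m,n)=\sum_{x\in S^*}(f(x)-\mathbf e^*(f))N_x(m,n)-\sum_{l=m}^{n-1}\zeta_l\mathbf 1_{S^*}(X_l). \tag{5.1}$$

The first sum is at most $KD(m,n)$ in absolute value. The second vanishes in the symmetric case. Taking $f=\mathbf 1_j$ gives

$$D_n\le2\sum_{i\notin S^*}N_i(n)+\sum_{j\in S^*}|F_n(\mathbf 1_j)|+K\sum_{l<n}e^{-\kappa\beta_l}. \tag{5.2}$$

For $i\notin S^*$ and $|\lambda|e^{d(i)\beta_n}\le1/K$, Proposition 4.1 applies to $\psi_l=1+\lambda G_l^{S^*,i}$. The function $\log(\psi_l/P_l\psi_l)$ equals $\int_{U-1}^{U}\lambda(1+\lambda y)^{-1}dy$ at $i$, equals $-\log(1+\lambda q_l)$ on $S^*$, and vanishes elsewhere. Hence, for $m\le t\le n$,

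$$\log Z_t\ge\big(\lambda-K\lambda^2e^{d(i)\beta_n}\big)N_i(m,t)-\lambda\sum_{l=m}^{t-1}q_l(X_l). \tag{5.3}$$

For $|\lambda|e^{\Gamma\beta_n}\le1/K$, the proposition also applies to $\psi_l=1+\lambda\varphi_l$. Expanding $\int_{\varphi_l-f_l}^{\varphi_l}\lambda(1+\lambda y)^{-1}dy$ gives

$$\log Z_t=\lambda F(m,t)-\frac{\lambda^2}2\sum_{l=m}^{t-1}v_l(X_l)+O\big(|\lambda|^3e^{\Gamma\beta_n}W(m,t)\big). \tag{5.4}$$

Summation by parts controls the middle term:

$$\Big|\sum_{l=m}^{t-1}\big(v_l(X_l)-\mathbf e^*(v_l)\big)\Big|\le Ke^{\Gamma\beta_n}\max_{m\le l\le t}D(m,l). \tag{5.5}$$

### 5.2 An Upper Bound

**Theorem 5.1.** For every schedule (2.2), every $n$ and every $s\ge1$, with probability at least $1-e^{-s}$,

$$\max_{t\le n}D_t\le K\Big[\sum_{l<n}e^{-\min(\delta,\kappa)\beta_l}+\sqrt{sW_n}+s\,e^{\max(d^*,\Gamma)\beta_n}\Big].$$

The square root may be omitted if $|S^*|=1$.

*Proof.* In (5.3) take $m=0$ and $\lambda=e^{-d(i)\beta_n}/K$. Proposition 4.1 gives

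$$N_i(n)\le K\sum_{l<n}e^{-h(i)\beta_l}+Kse^{d(i)\beta_n}$$

outside an event of probability $e^{-s}$.

By (5.4), $\log Z_t\ge\lambda F_t-K\lambda^2W_n$. Taking $\lambda=\pm\min(\sqrt{s/W_n},e^{-\Gamma\beta_n}/K)$ gives

$$\Pr\Big(\max_{t\le n}|F_t|>K\big(\sqrt{sW_n}+se^{\Gamma\beta_n}\big)\Big)\le e^{-s}. \tag{5.6}$$

Insert these estimates in (5.2), with $s$ replaced by $s+\log|S|$. If $|S^*|=1$, then $F$ vanishes. □

### 5.3 A Lower Bound

**Proposition 5.1.** Suppose $|S^*|\ge2$, $\beta_m\ge K$ and $K\le z\le m/K$. For every $x$,

$$\Pr_{m,x}\Big(\max_{m\le t\le2m}D(m,t)>z\Big)\ge K^{-1}\exp\big(-Kz^2e^{-\Gamma\beta_m}/m\big).$$

*Proof.* Call the event $E$. Take $f$ from Proposition 3.2, so that $F(m,t)\le KD(m,t)$ by (5.1). Put

$$n=\lceil3m/2\rceil,\qquad\lambda=C\big(ze^{-\Gamma\beta_m}/m+1/z\big).$$

It is enough to prove $\Pr(E)\ge K^{-1}e^{-K\lambda z}$. A small constant $c_0$ is chosen first, then a large $C$, and then the constant in the hypotheses.

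Suppose $\lambda e^{\Gamma\beta_n}\le c_0$. Let $\tau$ be the first $t$ with $D(m,t)>z$, capped at $n$. Up to $\tau$ we have $D(m,t)\le z+2$. By (3.4), (5.4) and (5.5),

$$\log Z_\tau\le K_1\lambda z-\tfrac14\lambda^2\sigma^2(f)W(m,\tau),$$

with $K_1$ independent of $C$. Outside $E$ we have $\tau=n$ and $\lambda W(m,n)\ge Cz/2$. For large $C$ this gives $\log Z_\tau\le-\lambda z\le-C$ outside $E$. Thus

$$K^{-1}\le EZ_\tau\le e^{-C}+e^{K_1\lambda z}\Pr(E),$$

and the claim follows once $C$ is large.

Suppose instead that $\lambda e^{\Gamma\beta_n}>c_0$. The restrictions on $z$ exclude this when $\Gamma=0$. Choose $o,i\in S^*$ attaining $\Gamma$, and put $\ell=\lceil3z/\min_{S^*}e^*_j\rceil$, so that $n+2\ell\le2m$. If $\ell$ consecutive times in $[m,2m)$ miss $i$ or miss $o$, then $E$ occurs.

Either the run misses $i$ during $[n,n+\ell)$, or it visits $i$ there. In the second case, by Proposition 4.2, it avoids $o$ for the next $\ell$ steps with probability at least $K^{-1}\exp(-K\ell e^{-\Gamma\beta_n})\ge K^{-1}e^{-K\lambda z}$. □

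## 6. Almost Sure Rate of Convergence

We determine the upper limit of each random component of (5.2) and then combine the results. Throughout, $a_n$ satisfies (2.4).

### 6.1 Components of the Rate

For $i\notin S^*$ with $d(i)>0$, define $\varepsilon_i$ by (1.2) and (3.2), with $\inf\emptyset=\infty$. For $d(i)=0$, put

$$\varepsilon_i=\limsup_n\frac1{a_n}\sum_{m<n}\bar\pi_ie^{-h(i)\beta_m}.$$

Define $\varepsilon_0$ by (1.3) if $|S^*|\ge2$, and set $\varepsilon_0=0$ otherwise. Finally put

$$\varepsilon_\kappa=\limsup_n\,ne^{-\kappa\beta_n}/a_n,$$

which is zero in the symmetric case.

For a deterministic nondecreasing sequence $z_n=o(n)$, let $\Omega_z=\{D_n\le z_n\text{ for all }n\ge1\}$. This event is contained in $R$. When $\theta\in(0,1]$ has been fixed, we write $n_k=\lceil(1+\theta)^k\rceil$.

#### 6.1.1 An Independent Model

Fix $i\notin S^*$ with $d(i)>0$. Let $Y_m$ be independent variables, where $Y_m$ is the sum of a Poisson number, with mean $p_m$, of independent exponential variables of mean $u_m$. Write $Y(m,n)=\sum_{m\le l<n}Y_l$. The sum in the definition of $I_m$ is $\Lambda_m(\lambda)=\log Ee^{\lambda Y(0,m)}$.

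**Proposition 6.1.** Almost surely, $\limsup Y(0,n)/a_n=\varepsilon_i$. If every $p_m$ is multiplied by $\alpha>0$, the upper limit lies between $\min(\alpha,1)\varepsilon_i$ and $\max(\alpha,1)\varepsilon_i$.

*Proof.* Fix $\theta\in(0,1/4)$.

*Upper bound.* For $0\le\lambda<1/u_m$, Markov's inequality with parameter $\lambda/(1+\theta)$ gives

$$\Pr\big(Y_m>0,\ Y(0,m+1)>(1+\theta)\varepsilon a_m\big)\le K_\theta\,p_m\,e^{\Lambda_m(\lambda)-\lambda\varepsilon a_m}.$$

After optimization in $\lambda$, these probabilities are summable when $\varepsilon>\varepsilon_i$. The partial sums change only when $Y_m>0$, and $a_n$ increases to infinity. So the upper limit is at most $(1+\theta)\varepsilon$.

*Lower bound.* The upper limit is almost surely constant by Kolmogorov's zero-one law. Suppose it is less than $\varepsilon$. Choose $j\ge1$ with $a_{n_{k-j}}\le\theta^2a_{n_k}$ for large $k$. The events $\{Y(n_{k-j},n_k)>\varepsilon a_{n_k}\}$ occur finitely often, and they are independent along each residue class of $k$ modulo $j$. Hence

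$$\sum_k\Pr\big(Y(n_{k-j},n_k)>\varepsilon a_{n_k}\big)<\infty. \tag{6.1}$$

Take $k$ large and $n_{k-1}\le m<n_k$. Put $b=\varepsilon a_{n_k}$, $b'=(1+4\theta)b$ and $Y=Y(n_{k-j},m)$. We claim that

$$\Pr(Y\le b'<Y+Y_m)\ge K_\theta^{-1}p_m\,e^{-I_m((1+K\theta)b)}. \tag{6.2}$$

For fixed $k$ these events are disjoint, and each implies the event in (6.1). Summing (6.2) therefore gives $\varepsilon_i\le(1+K\theta)\varepsilon$, which is what is needed.

The left side of (6.2) is at least

$$K^{-1}p_m\,E\big[e^{-(b'-Y)/u_m};\,Y\le b'\big]. \tag{6.3}$$

By (6.1), $\Pr(Y\le b)\ge1/2$. This proves the claim when $b\le8\theta^{-5}u_m$. Assume from now on that $u_m<\theta^5b/8$.

Any sum $Y'$ of distinct variables $Y_l$ with $l<m$ has variance at most $2u_mEY'$. By Chebyshev's inequality, $\Pr(Y'\le x)\ge1/2$ implies $EY'\le x+2\sqrt{u_mEY'}$, and hence $EY'\le(1+\theta)(x+2u_m/\theta)$. Apply this to $Y$ with $x=b$, and to $Y(0,n_{k-j})$ with $x=\theta^2b$. We get

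$$EY\le(1+2\theta)b,\qquad EY(0,n_{k-j})\le2\theta^2b. \tag{6.4}$$

Let $\Lambda(\lambda)=\log Ee^{\lambda Y}$. Choose the largest $\lambda\in[0,(1-\theta)/u_m]$ with $\Lambda'(\lambda)\le b'-\theta^2b$. Since $\Lambda'(\lambda)\le EY/(1-\lambda u_m)^2$, (6.4) gives $\lambda u_m\ge\theta/K$.

Under the law with density $e^{\lambda Y-\Lambda(\lambda)}$, the variable $Y$ has mean $\Lambda'(\lambda)$ and variance

$$\Lambda''(\lambda)\le2u_m\Lambda'(\lambda)/\theta\le\theta^4b^2/2.$$

Under that law the event $|Y-\Lambda'(\lambda)|\le\theta^2b$ thus has probability at least $1/2$. On this event $Y\le b'$, and

$$(1/u_m-\lambda)(b'-Y)\le K\theta\lambda b.$$

Indeed, either $\lambda=(1-\theta)/u_m$, or else $b'-Y\le2\theta^2b$ and $1/u_m\le K\lambda/\theta$.

The expectation in (6.3) is consequently at least $\frac12\exp(\Lambda(\lambda)-(1+K\theta)\lambda b)$. By (6.4),

$$\Lambda_m(\lambda)-\Lambda(\lambda)\le\lambda\,EY(0,n_{k-j})/\theta\le2\theta\lambda b.$$

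This proves (6.2).

*Change of intensity.* The upper limit is nondecreasing in $\alpha$. For $\alpha\ge1$ we have $\alpha\Lambda_m(\lambda/\alpha)\le\Lambda_m(\lambda)$, so the new rate function at $\alpha a$ is at least $I_m(a)$. The new constant is thus at most $\alpha\varepsilon_i$. Exchanging the two models handles $\alpha<1$. □

#### 6.1.2 The Non-Optimal Configurations

**Proposition 6.2.** Let $i\notin S^*$.

(a) Almost surely on $R$, $\limsup N_i(n)/a_n\le K\varepsilon_i$.

(b) Suppose that $z_n=O(a_n)$, or that $n(\beta_{n+1}-\beta_n)$ is bounded. Then almost surely on $\Omega_z$, $\limsup N_i(n)/a_n=\varepsilon_i$.

*Proof.* First let $d(i)=0$. Use (5.3) with $\lambda=\pm\theta$ small, and Proposition 4.1 with $s=2\log n$. Almost surely, for large $n$,

$$\Big|N_i(n)-\sum_{l<n}q_l(X_l)\Big|\le K\theta N_i(n)+\frac2\theta\log n.$$

Since $q_l\le Ke^{-h(i)\beta_l}$ and $\log n=o(a_n)$, this gives (a). The functions $e^{h(i)\beta}q_\beta$ converge to a function of $\mathbf e^*$-mean $\bar\pi_i$. The weights $e^{-h(i)\beta_l}$ are nonincreasing, so on $\Omega_z$ summation by parts gives

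$$\sum_{l<n}q_l(X_l)=(1+o(1))\sum_{l<n}\bar\pi_ie^{-h(i)\beta_l}+O(1).$$

Letting $\theta\to0$ proves (b).

Now let $d(i)>0$. Fix $\theta\in(0,1/2)$ and use the levels of Section 4.3. All statements below concern sufficiently late levels, and the constants in $O(\theta)$ do not depend on $\theta$.

*Step 1: one excursion.* If $m\in J$ and $X_m\in S^*$, let $\xi_m$ count the visits to $i$ that occur after $m$, before the next return to $S^*$, and before $t_J$. Put $\xi'_m=\xi_m$ if that return occurs by time $t_J$, and $\xi'_m=\infty$ otherwise. If $X_m\notin S^*$, both variables are zero.

By Proposition 4.4, almost surely on $R$ we have $\xi_m=\xi_m'$ for large $m$, and

$$N_i(n)-O(1)\le\sum_{m<n}\xi_m\le N_i(n'), \tag{6.5}$$

where $n'$ is the first time from $n$ on at which the run is in $S^*$. On $\Omega_z$ we have $n'-n\le z_{n'}$, so $a_{n'}/a_n\to1$.

Put $\rho_m=q_m(X_m)/U(\beta_m)$, and note that $\rho_m\le Kp_m$. We claim that for $t\ge0$,

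$$\begin{aligned}
\Pr(\xi_m>t\mid\mathcal F_m)&\le e^{K\theta}\rho_m\exp(-e^{-K\theta}t/u_J),\\
\Pr(\xi'_m>t\mid\mathcal F_m)&\ge e^{-K\theta}\rho_m\exp(-e^{K\theta}t/u_J).
\end{aligned} \tag{6.6}$$

Suppose $X_m\in S^*$. Define $M_{m+1}=G_m(X_{m+1})$ and $M_{l+1}=M_lG_l(X_{l+1})/P_lG_l(X_l)$, with zero absorbing. This is a martingale of conditional mean $q_m(X_m)$. Off $S^*$ we have $PG=G\,(1-\mathbf 1_i/U)$. The support of $G_\beta$ is fixed, and $\log G_\beta$ is Lipschitz in $\beta$ there. Telescoping shows that, up to the return time and up to $t_J$,

$$M_l=e^{O(\theta)}G_m(X_l)\exp\big(e^{O(\theta)}N_i(m+1,l)/u_J\big).$$

Stop at the return, at $t_J$, or at visit number $\lfloor t\rfloor+1$ to $i$, whichever comes first. At the return the value is zero. At that visit it is $e^{O(\theta)}U(\beta_m)\exp(e^{O(\theta)}t/u_J)$, because $u_J\to\infty$. At $t_J$ it is at most a quantity of this form. The event $\{\xi_m>t\}$ forces stopping at the visit, and a positive stopped value forces $\xi'_m>t$. Optional stopping gives (6.6).

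*Step 2: embedding.* Let $\Pi$ be a compound Poisson process with unit rate and exponential jumps of mean one. For $0\le\rho<1$,

$$(1-e^{-\rho})e^{-t}\le\Pr(\Pi(\rho)>t)\le\frac{\rho}{1-\rho}e^{-(1-\rho)t}.$$

The second inequality follows by bounding the probability of $k$ jumps by $\rho^k$. Since $p_m\to0$, (6.6) gives an $\alpha=e^{K\theta}$ with the following property. Conditionally on $\mathcal F_m$, the variable $\xi_m$ is stochastically smaller than $\alpha u_J\Pi(\alpha\rho_m)$, and $\xi'_m$ is stochastically larger than $\alpha^{-1}u_J\Pi(\rho_m/\alpha)$.

Take independent copies $\Pi_J$, and construct the chain one excursion at a time. At a visit to $S^*$ at time $m\in J$, reveal the next unused stretch of $\Pi_J$ of length $\alpha\rho_m$. Its increment is conditionally independent of everything revealed before. Draw the excursion with its correct law, coupled so that $\xi_m$ is at most $\alpha u_J$ times that increment. With $A_J(n)=\sum_{m\in J,\,m<n}\rho_m$, we obtain

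$$\sum_{m<n}\xi_m\le\alpha\sum_Ju_J\Pi_J(\alpha A_J(n))+O(1). \tag{6.7}$$

A separate construction of the same kind, using $\xi'_m$, gives almost surely on $R$

$$\sum_{m<n}\xi_m\ge\alpha^{-1}\sum_Ju_J\Pi_J(A_J(n)/\alpha)-O(1). \tag{6.8}$$

Put $B_J(n)=\sum_{m\in J,\,m<n}p_m$. For any constant $\alpha'>0$, the process $\sum_Ju_J\Pi_J(\alpha'B_J(n))$ is within a factor $e^{O(\theta)}$ of a realization of the independent model with intensities $\alpha'p_m$. Since $A_J\le KB_J$, part (a) follows from (6.5), (6.7) and Proposition 6.1.

*Step 3: replacing the random clock.* Each nonzero function $q_\beta(x)/U(\beta)$ varies by a factor $e^{O(\theta)}$ on a level. By (3.1), the $\mathbf e^*$-mean of $q_m/U(\beta_m)$ is asymptotic to $p_m$. Hence on $\Omega_z$, for $n>s_J$,

$$A_J(n)=e^{O(\theta)}B_J(n)+O(p_Jz_{\min(n,t_J)}).$$

Because $z_n=o(n)$, a shift of time by $\theta n$ absorbs the error inside a level:

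$$\begin{aligned}
A_J(n)&\le e^{K\theta}B_J((1+\theta)n)&&\text{if }(1+\theta)n\le t_J,\\
A_J(n)&\ge e^{-K\theta}B_J((1-\theta)n)&&\text{if }n\le t_J.
\end{aligned}$$

In the remaining cases we use $A_J(n)\le A_J(t_J)$, with equality for $n\ge t_J$, together with

$$e^{-K\theta}(B_J(t_J)-\Delta_J)^+\le A_J(t_J)\le e^{K\theta}(B_J(t_J)+\Delta_J).$$

If $z_n=O(a_n)$, this holds with a deterministic $\Delta_J=O(p_Ja_{t_J})$. If $n(\beta_{n+1}-\beta_n)$ is bounded, then $|J|/t_J$ is bounded away from zero, and it holds with $\Delta_J=0$.

We may therefore replace $A_J(n)$ by $e^{K\theta}B_J((1+\theta)n)$ in (6.7), and by $e^{-K\theta}B_J((1-\theta)n)$ in (6.8). The resulting error is $O(\sum_{t_J\le2n}\Upsilon_J)$, where $\Upsilon_J$ is the increment of $u_J\Pi_J$ over a deterministic interval of length $O(\Delta_J)$.

Now $E\Upsilon_J/a_{t_J}=O(e^{-h(i)\beta_J})$ is summable over levels. By Kronecker's lemma the error is almost surely $o(a_n)$. Proposition 6.1, (2.4) and (6.5) then give

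$$e^{-K\theta}\varepsilon_i\le\limsup N_i(n)/a_n\le e^{K\theta}\varepsilon_i$$

almost surely on $\Omega_z$. Let $\theta\to0$. □

#### 6.1.3 The Optimal Configurations

Suppose $|S^*|\ge2$, and put $y_n=a_n^2e^{-\Gamma\beta_n}/n$. For each fixed $\theta$,

$$\varepsilon_0<\infty\quad\Longleftrightarrow\quad\sum_ke^{-Cy_{n_k}}<\infty\ \text{ for some }C>0. \tag{6.9}$$

Indeed, $a_n^2/W_n\le16y_{n_k}$ for $2n_k\le n\le4n_k$, while $a_n^2/W_n\ge y_{n_k}/K$ for $n_{k-1}\le n\le n_k$.

**Proposition 6.3.** Suppose $\varepsilon_0<\infty$. For every $f$, almost surely $F_n=O(a_n)$. Almost surely on $\Omega_z$, $\limsup F_n/a_n=\sigma(f)\varepsilon_0$.

*Proof.* Apply (5.6) with $n=2^k$ and $s=Cy_n$. The threshold there is $O(a_n+a_n^2/n)$, so (6.9) gives the first assertion.

Write $\sigma=\sigma(f)$. Suppose $n\to\infty$ and $\lambda e^{\Gamma\beta_n}\to0$. By (3.4), (5.4) and (5.5),

$$\log Z_t=\lambda F(m,t)-\tfrac12\lambda^2\sigma^2W(m,t)+o(\lambda^2ne^{\Gamma\beta_n}). \tag{6.10}$$

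This holds uniformly over $m\le t\le n$ and over paths with $\max_{l\le t}D(m,l)\le2z_n+2$. Fix a small $\theta>0$.

*Upper bound.* Let $\varepsilon>\varepsilon_0$. Take $m=0$, $n=n_k$, and

$$b=(\sigma+\theta)\varepsilon a_{n_{k+2}},\qquad\lambda=\frac{b}{(\sigma+\theta)^2W_{n_{k+1}}}.$$

Since $W_{n_{k+1}}\ge(n_{k+1}-n_k)e^{\Gamma\beta_n}$, formula (6.10) applies, with error $o(\lambda^2W_{n_{k+1}})$. For large $k$, Proposition 4.1 gives

$$\Pr\big(\Omega_z,\ \max_{t\le n_k}F_t\ge b\big)\le K\exp\Big(-\frac{\varepsilon^2a_{n_{k+2}}^2}{2W_{n_{k+1}}}\Big).$$

Comparison with the terms $n_{k+1}\le n<n_{k+2}$ of (1.3) shows that this is summable. Thus $\limsup F_n/a_n\le(1+\theta)^3(\sigma+\theta)\varepsilon$ almost surely on $\Omega_z$. Let $\theta\to0$ and $\varepsilon\downarrow\varepsilon_0$. The same bound holds for $-f$, which settles the case $\sigma=0$.

*Lower bound.* Let $\sigma>0$. Suppose that $\Omega_z\cap\{\limsup F_n/a_n<\sigma\varepsilon\}$ has positive probability, where $\varepsilon>0$. We show that $\varepsilon_0\le\varepsilon$.

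Put $n=n_k$ and $m=n_{k-j}$. Fix $j$ so large that eventually $m\le\theta n$ and $(\sigma\varepsilon_0+1)a_m\le\theta\sigma\varepsilon a_n$. Then $W(m,n)\ge(1-\theta)W_n$. By the upper bound for $-f$, the events

$$E_k=\{F(m,n)>(1+\theta)\sigma\varepsilon a_n\}\cup\{\max_{t\le n}D(m,t)>2z_n\}$$

occur only finitely often with positive probability. Lévy's lemma, applied along residue classes modulo $j$, gives

$$\sum_k\min_x\Pr_{m,x}(E_k)<\infty. \tag{6.11}$$

Call $k$ *good* if $ne^{\Gamma\beta_n}\le C_1W_n$. By (6.9), we can fix $C_1$ so that $\exp(-\varepsilon^2a_n^2/(2W_n))$ is summable over the other indices.

For good $k$, start at time $m$ from a state attaining the minimum in (6.11). Let $\tau$ be the first $t$ with $D(m,t)>2z_n$, capped at $n$. With an independent standard normal variable $\mathcal N$, put

$$\Xi_k=\frac{F(m,\tau)+\sigma\sqrt{W(\tau,n)}\,\mathcal N}{a_n},\qquad\omega_k=\frac{a_n^2}{W(m,n)}.$$

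By (6.9), $\omega_k\ge y_n\to\infty$. For fixed real $t$ take $\lambda=ta_n/W(m,n)$. Along good indices, $\lambda e^{\Gamma\beta_n}=O(a_n/n)$ and $\lambda^2ne^{\Gamma\beta_n}=O(\omega_k)$. Integrating over $\mathcal N$ and using (6.10), we find

$$Ee^{t\omega_k\Xi_k}=\exp\big(\tfrac12\sigma^2t^2\omega_k+o(\omega_k)\big)\,EZ_\tau.$$

The last factor is bounded above and below by Proposition 4.1, so the Gärtner–Ellis theorem applies. The event $\{\Xi_k>(1+\theta)\sigma\varepsilon\}$ implies $E_k$. Hence the $k$-th term of (6.11) is at least $\exp(-(1+\theta)^3\varepsilon^2\omega_k/2)$ for all large good $k$.

It follows that $\sum_k\exp(-(1+K\theta)\varepsilon^2a_{n_k}^2/(2W_{n_k}))<\infty$. For large $k$ and $n_{k-1}\le n\le n_k$ we have $a_n^2/W_n\ge(1-K\theta)a_{n_k}^2/W_{n_k}$. Therefore $\varepsilon_0\le(1+K\theta)\varepsilon$, and $\theta$ is arbitrary. □

### 6.2 Final Results

**Theorem 6.1.** Consider the chain (2.1) with any schedule (2.2) and any initial law, and let $a_n$ satisfy (2.4).

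(i) If one of the constants $\varepsilon_i$ $(i\notin S^*)$, $\varepsilon_0$, $\varepsilon_\kappa$ is infinite, then $\limsup D_n/a_n=\infty$ almost surely.

(ii) If all of them are finite, then $D_n=O(a_n)$ almost surely on $R$. Moreover, for each $i\notin S^*$ and each function $f$ on $S^*$, almost surely on $R$,

$$\limsup_n\frac{N_i(n)}{a_n}=\varepsilon_i,\qquad\limsup_n\frac{F_n(f)}{a_n}=\sigma(f)\,\varepsilon_0. \tag{6.12}$$

The event $R$ has probability one exactly when Hajek's condition (4.1) holds.

*Proof.* Suppose all the constants are finite. By (2.4), $\sum_{l<n}e^{-\kappa\beta_l}=O(1+\sum_{1\le l<n}a_l/l)=O(a_n)$. Propositions 6.2(a) and 6.3 bound the other terms of (5.2), so $D_n=O(a_n)$ almost surely on $R$. Now apply Propositions 6.2(b) and 6.3 with $z_n=Ma_n$, for $M=1,2,\dots$. This gives (6.12). If $|S^*|=1$, its second identity is trivial.

For (i), suppose that $\Omega_z$ has positive probability for some $z_n=Ma_n$. We show that all the constants are finite. Proposition 6.2(b) gives $\varepsilon_i\le M$ for $i\notin S^*$. This finishes the case $|S^*|=1$.

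Let $|S^*|\ge2$. On $\Omega_z$ we have $\max_{t\le2m}D(m,t)\le3Ma_m$ for every $m$. Apply Proposition 5.1 with $m=2^k$ and $z=3Ma_m$. Lévy's lemma gives $\sum_k\exp(-9KM^2y_{2^k})<\infty$, so $\varepsilon_0<\infty$ by (6.9).

It follows that $F_n=O(a_n)$ almost surely. By (5.1), $\sum_{l<n}\zeta_l\mathbf 1_{S^*}(X_l)=O(a_n)$ almost surely on $\Omega_z$. If $\kappa<\infty$, choose $f=\pm\mathbf 1_j$ with $\zeta_\beta\sim Ce^{-\kappa\beta}$ and $C>0$. On $\Omega_z$ the run spends $n-o(n)$ steps in $S^*$, so this sum is at least $K^{-1}ne^{-\kappa\beta_n}-O(1)$. Thus $\varepsilon_\kappa<\infty$.

The last assertion is Proposition 4.3. □

For the schedule of [1], each component can be evaluated on its own scale.

**Proposition 6.4.** Use the schedule (1.1) with $\gamma\ge d^*$ and $\gamma>\Gamma$. The following hold almost surely.

(i) If $i\notin S^*$ and $H(i)<\gamma$, then
$$\limsup_n\frac{N_i(n)}{n^{1-h(i)/\gamma}}=\frac{\bar\pi_i}{1-h(i)/\gamma}.$$

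(ii) If $i\notin S^*$, $H(i)=\gamma$ and $d(i)>0$, then
$$\limsup_n\frac{N_i(n)}{n^{1-h(i)/\gamma}\log\log n}=\bar u_i.$$

(iii) For every other $i\notin S^*$, $N_i(n)=o(n^\eta)$ for every $\eta>0$.

(iv) If $|S^*|\ge2$, then for each $f$,
$$\limsup_n\frac{F_n(f)}{\sqrt{n^{1+\Gamma/\gamma}\log\log n}}=\sigma(f)\sqrt{\frac{2}{1+\Gamma/\gamma}}.$$

*Proof.* Put $\mu_m=\sum_{l<m}p_lu_l$. From $\lambda\mu_m\le\Lambda_m(\lambda)\le\lambda\mu_m/(1-\lambda u_m)$ we get

$$\frac{\big((\sqrt a-\sqrt{\mu_m})^+\big)^2}{u_m}\le I_m(a)\le\frac{(a-\mu_m)^+}{u_m}. \tag{6.13}$$

In each case take $a_n$ to be the stated norming sequence.

In (i), $\mu_m/a_m$ tends to the stated constant, $\sum p_m=\infty$, and $\mu_m/u_m$ grows as a positive power of $m$. So $\varepsilon_i$ equals that constant, by (6.13) if $d(i)>0$ and by definition otherwise.

In (ii), $p_m$ is of order $1/m$ and $\mu_m=O(u_m)$. Hence $I_m(\varepsilon a_m)\sim(\varepsilon/\bar u_i)\log\log m$, and $\varepsilon_i=\bar u_i$.

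In (iii), either $d(i)>0$ and $\sum p_m<\infty$, or $d(i)=0$ and $\mu_n=O(\log n)$. In both cases $\varepsilon_i=0$.

In (iv), $W_n\sim n^{1+\Gamma/\gamma}/(1+\Gamma/\gamma)$, which gives $\varepsilon_0^2=2/(1+\Gamma/\gamma)$.

Condition (4.1) holds. For small $\eta>0$, all the constants associated with $a_n=n^{1-\eta}$ are finite, so $D_n=O(n^{1-\eta})$ almost surely. Since $n(\beta_{n+1}-\beta_n)$ is bounded, Propositions 6.2(b) and 6.3 apply with $z_n=Mn^{1-\eta}$ and with each of the norming sequences above. □

### 6.3 Discussion

In the symmetric case, any configuration $i$ is joined to any optimum by a path of at most $2r$ arcs through a center of the graph. Every point of this path is within $r$ steps of an endpoint, so its cost is at most $c(i)+rL$. By (3.3), $d^*\le rL$ and $\Gamma\le rL$. Proposition 6.4 therefore covers every $\gamma>rL$. With a unique optimum it covers every positive $\gamma\ge d^*$, including Hajek's critical value.

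With a unique optimum in the symmetric case, $D_n$ is twice the time spent away from the optimum. It is therefore comparable to the accumulated excess cost, and Theorem 6.1 gives the almost sure order of that cost. For (1.1) with $\gamma\ge d^*$, the decay exponent of $D_n/n$ is

$$\min\big(\{1\}\cup\{h(i)/\gamma:i\notin S^*,\ H(i)\le\gamma\}\big).$$

The exponent proved in [1] for the distribution is at most $\min(1,\delta/\gamma)$. A single run does at least as well, and it can do strictly better when the next-best configurations lie behind barriers higher than $\gamma$.

The test (1.2) combines two effects. When a configuration is reached often, its occupation time follows the mean $\mu_m$. When it is reached rarely, exceptionally long stays determine the upper limit, and they produce the factor $\log\log n$ in Proposition 6.4(ii). A general schedule may alternate between these regimes or remain between them. The function $I_m$ covers all these possibilities.

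## 7. Concluding Remarks

For every deterministic monotone schedule satisfying Hajek's condition, and every rate of the form (2.4), Theorem 6.1 decides whether the frequencies of a single run approach the optimum vector at that rate. When they do, it identifies the upper limits of the individual components. The main simplification is Proposition 4.4: late excursions from the optimal set see an almost constant temperature, however irregular the schedule is.

Three questions remain open here.

1. The exact constants concern the components in (6.12). For $D_n$ itself they give upper and lower bounds, but not in general the exact value of $\limsup D_n/a_n$, because the components need not peak together.
2. The constant in Theorem 5.1 is uniform over schedules, but its dependence on the size of the problem has not been estimated.
3. Schedules that reheat or depend on the observed run are not covered.
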